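# A SHORT PROOF OF THE CONSISTENCY OF GRENANDER'S ESTIMATES

Claude

*Autonomous unpublished manuscript*

**0. Summary.** Grenander's estimate of the mode averages the midpoints of the $k$-spacings of a sample, with the spacings to the power $-p$ as weights. Suppose that the density $f$ is continuous and that $xf^p(x)$ is bounded. We write the estimate, up to a small remainder, as a ratio of two integrals with respect to a weighted empirical distribution. For fixed $0<p<k$, its convergence in probability to $\int xf^{p+1}/\int f^{p+1}$ then follows from the strong law of large numbers and the Helly–Bray theorem. The same identity gives the non-degenerate limit law for $k=1$, $p>1$.

**1. Introduction.** Let $x_1<\cdots<x_n$ be an ordered sample from a distribution function $F$ with density $f$. For a number $p>0$ and a positive integer $k<n$, Grenander [2] introduced the estimate

$$M^*_{p,k}=\frac{\sum_{\nu=1}^{n-k}m_\nu d_\nu^{-p}}{\sum_{\nu=1}^{n-k}d_\nu^{-p}},\qquad m_\nu=\tfrac12(x_\nu+x_{\nu+k}),\quad d_\nu=x_{\nu+k}-x_\nu .$$

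His main result, Theorem 3 of [2], says that for fixed $1<p<k$, under the conditions recalled below, it converges in probability to

$$M_{p+1}=\int_{-\infty}^{\infty}xf^{p+1}(x)\,dx\Big/\int_{-\infty}^{\infty}f^{p+1}(x)\,dx,$$

which serves as an approximation to the mode. For $k=1$ he obtained the same limit when $p<1$ (his Theorem 2) and a non-degenerate limit law when $p>1$ (his Theorem 1).

Hall [4] later proved strong consistency and asymptotic normality in the smaller range $k>2p$. In [3] he let $p$ and $k$ grow with $n$; see the survey [1]. For the related sums of powers of nearest neighbor distances, Penrose and Yukich [8] derive laws of large numbers from the general theory of stabilizing functionals.

The proof in [2] partitions the unit interval, bounds the sum over each cell from both sides, treats the two end cells separately, and refines the partition. Overlapping spacings are handled by a further division into long and short blocks. The purpose of this note is to do without these steps. The idea is that the mean value theorem splits $d_\nu^{-p}$ into a value of $f^p$ and a positive weight that does not involve $f$. The weights define a distribution function, and its convergence to $F$ is read off from their partial sums. The density then appears only in two bounded continuous integrands, so no end cells have to be estimated.

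Our only assumption on the density is

$$f\text{ is continuous on the real line, and }xf^p(x)\text{ is bounded.}\tag{C}$$

It implies that $f$ is bounded and that $M_{p+1}$ exists. Grenander requires $f$ to be positive, continuously differentiable and monotone in the tails, with a unique maximum. He also requires $f(x)=O(|x|^{-\beta})$, with some $\beta>1$ if $p>1$ and with $\beta=1/p$ if $p<1$. Thus (C) holds under the hypotheses of each of his three theorems. Sections 2 and 3 prove his Theorems 3 and 2. Section 4, which is not needed for consistency, proves his Theorem 1.

The ingredients are classical, and only their arrangement is offered as new. The exponential representation of order statistics is used in [2], and the mean value theorem is a standard tool for spacings [9]. Randomly weighted empirical distributions are familiar from the Bayesian bootstrap [10]. The series in Section 4 are those of LePage, Woodroofe and Zinn [7]; for limit theorems on the smallest distance in a sample and its location, see [5]. We do not treat Hall's almost sure and central limit results.

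**2. The estimate as a ratio of integrals.** Let $\xi_1,\xi_2,\ldots$ be independent exponential variables with mean 1, and put $\eta_\nu=\xi_1+\cdots+\xi_\nu$. The numbers $z_\nu=\eta_\nu/\eta_{n+1}$, $1\le\nu\le n$, are distributed as an ordered uniform sample [9]. Our theorems concern only the distribution of $M^*_{p,k}$ for each $n$. We may therefore take $x_\nu=G(z_\nu)$, where $G(z)=\inf\{x:F(x)\ge z\}$. Then $F(x_\nu)=z_\nu$, and $x_\nu\le x$ if and only if $z_\nu\le F(x)$. The strong law gives $\max_{\nu\le n+1}|\eta_\nu-\nu|=o(n)$, and hence

$$\epsilon_n=\max_{\nu\le n}|z_\nu-\nu/n|\to0\quad\text{almost surely.}\tag{1}$$

By the mean value theorem there is a point $\theta_\nu$ in $[x_\nu,x_{\nu+k}]$, say the smallest one, such that

$$z_{\nu+k}-z_\nu=f(\theta_\nu)\,d_\nu .\tag{2}$$

Equivalently,

$$d_\nu^{-p}=\eta_{n+1}^p\,w_\nu f^p(\theta_\nu),\qquad\text{where } w_\nu=(\xi_{\nu+1}+\cdots+\xi_{\nu+k})^{-p}.\tag{3}$$

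Put $W_m=w_1+\cdots+w_m$, with $W_m=0$ for $m\le0$. Let $F_n$ be the distribution function that places mass $w_\nu/W_{n-k}$ at $\theta_\nu$ for $1\le\nu\le n-k$. Inserting (3) in the estimate and cancelling the factor $\eta_{n+1}^pW_{n-k}$, we get

$$M^*_{p,k}=\frac{\int xf^p\,dF_n+r_n}{\int f^p\,dF_n},\qquad r_n=\sum_{\nu=1}^{n-k}\frac{w_\nu}{W_{n-k}}\,(m_\nu-\theta_\nu)f^p(\theta_\nu).\tag{4}$$

If $p\ge1$, then (2) gives

$$|m_\nu-\theta_\nu|f^p(\theta_\nu)\le d_\nu f^p(\theta_\nu)\le(z_{\nu+k}-z_\nu)(\sup f)^{p-1}.$$

Since the weights in $r_n$ add up to 1, we have

LEMMA 1. *If $p\ge1$, the remainder in (4) satisfies $|r_n|\le(2\epsilon_n+k/n)(\sup f)^{p-1}$.*

**3. The consistent case.** Let $p<k$. Each $w_\nu$ then has the finite mean

$$c=\frac1{(k-1)!}\int_0^\infty s^{k-1-p}e^{-s}\,ds>0 .$$

For each $j=1,\ldots,k$, the variables $w_j,w_{j+k},w_{j+2k},\ldots$ are independent and identically distributed. Adding the $k$ strong laws gives $W_m/m\to c$ almost surely. Fix an outcome for which this and (1) hold.

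Given $x$, let $N$ be the number of observations not exceeding $x$. This is the number of $z_\nu$ not exceeding $F(x)$, so $N/n\to F(x)$ by (1). We have $\theta_\nu\le x$ for $\nu\le N-k$, and $\theta_\nu>x$ for $\nu>N$. Therefore

$$\frac{W_{N-k}}{W_{n-k}}\le F_n(x)\le\frac{W_N}{W_{n-k}} .$$

Since $W_m=cm+o(n)$ uniformly for $-k\le m\le n$, both bounds tend to $F(x)$. This proves

LEMMA 2. *If $0<p<k$, then almost surely $F_n(x)\to F(x)$ for every $x$.*

The Helly–Bray theorem states that if distribution functions $F_n$ converge pointwise to a distribution function $F$, then $\int h\,dF_n\to\int h\,dF$ for every bounded continuous $h$. By (C) it applies to both integrands in (4). Thus, almost surely,

$$\int xf^p\,dF_n\to\int xf^{p+1}\,dx,\qquad\int f^p\,dF_n\to\int f^{p+1}\,dx>0 .$$

For $p\ge1$, Lemma 1 and (1) give $r_n\to0$, so $M^*_{p,k}\to M_{p+1}$. This completes the proof of Grenander's Theorem 3.

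For $p<1$ only the bound on $r_n$ changes. By (3) and the inequality $d_\nu^{1-p}\le|x_\nu|^{1-p}+|x_{\nu+k}|^{1-p}$,

$$|r_n|\le\frac{\sum_{\nu=1}^{n-k}d_\nu^{1-p}}{\eta_{n+1}^pW_{n-k}}\le\frac{2\sum_{\nu=1}^n|x_\nu|^{1-p}}{\eta_{n+1}^pW_{n-k}} .$$

The last numerator has expectation $2n\int|x|^{1-p}f(x)\,dx$. This integral is finite, because by (C) the integrand is $O(|x|^{1-p-1/p})$ at infinity, and $p+1/p>2$. The denominator is almost surely asymptotic to $cn^{1+p}$. Hence $r_n\to0$ in probability by Markov's inequality. Together the two cases give

THEOREM A. *Let the positive integer $k$ and the number $p$ be fixed, with $0<p<k$. If $f$ satisfies (C), then $M^*_{p,k}\to M_{p+1}$ in probability as $n\to\infty$.*

**4. The inconsistent case.** Let $k=1$ and $p>1$. Now the largest weights keep a share of the total mass, and we construct the $\xi$'s so as to display them.

Take a Poisson process of unit intensity on $(0,1)\times(0,\infty)$, and number its points $(u_j,\tau_j)$ by increasing height. The $u_j$ are independent and uniform, so the variables $y_j=G(u_j)$ have density $f$. Almost surely $\tau_j/j\to1$, and hence $\sum_j\tau_j^{-p}<\infty$. Almost surely, too, the $u_j$ are distinct continuity points of the monotone function $G$, and all $f(y_j)$ are positive.

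For each $n$, cut the domain into $n-1$ vertical strips of equal width. Let $(n-1)\xi_{\nu+1}$ be the height of the lowest point in the $\nu$th strip. Then $\xi_2,\ldots,\xi_n$ are independent exponential variables with mean 1, and we add two more independent ones as $\xi_1$ and $\xi_{n+1}$. Identity (4) and Lemma 1 remain valid. The distribution of $\epsilon_n$ is unchanged, so $\epsilon_n\to0$ in probability. Every subsequence therefore has a further subsequence along which $\epsilon_n\to0$ almost surely, and we work along the latter.

Fix $j$. For large $n$, the $j$th point shares its strip with none of the $j-1$ lower points. The index $\nu$ of that strip then satisfies $w_\nu=(n-1)^p\tau_j^{-p}$. Moreover $\nu/n\to u_j$, so $z_\nu$ and $z_{\nu+1}$ tend to $u_j$, and $\theta_\nu\to y_j$.

Let $h$ be bounded and continuous. In the sum on the left below, each term comes from one Poisson point, and the $j$th point contributes at most $\tau_j^{-p}\sup|h|$ in absolute value. Dominated convergence gives

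$$\sum_{\nu=1}^{n-1}(n-1)^{-p}w_\nu h(\theta_\nu)\to\sum_{j=1}^\infty\tau_j^{-p}h(y_j).$$

Apply this to $h=1$, $f^p$ and $xf^p$. By (4) and Lemma 1,

$$M^*_{p,1}\to T=\frac{\sum_j\tau_j^{-p}\,y_jf^p(y_j)}{\sum_j\tau_j^{-p}f^p(y_j)}$$

almost surely along the chosen subsequence. Hence the whole sequence converges to $T$ in probability in this construction, and the original estimates converge to $T$ in distribution.

It remains to identify the law of $T$. The difference $T-t$ has the sign of

$$U_t=\sum_j\tau_j^{-p}(y_j-t)f^p(y_j).$$

We use Campbell's theorem [6, Section 3.2]: if a Poisson process has mean measure $\mu$, and $\phi$ is a real measurable function with $\int\min(|\phi|,1)\,d\mu<\infty$, then the sum $S$ of $\phi$ over the points satisfies $Ee^{iS}=\exp\int(e^{i\phi}-1)\,d\mu$. Here $|\phi|$ is at most a constant times $\tau^{-p}$, so

$$\log Ee^{isU_t}=\int_{-\infty}^\infty\int_0^\infty\Big(e^{is(x-t)f^p(x)\tau^{-p}}-1\Big)\,d\tau\,f(x)\,dx .$$

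For $a>0$, the substitution $v=a\tau^{-p}$ gives

$$\int_0^\infty\big(e^{ia\tau^{-p}}-1\big)\,d\tau=\frac{\gamma a^{1/p}}p,\qquad\gamma=\int_0^\infty(e^{iv}-1)\,v^{-1-1/p}\,dv,$$

and changing the sign of $a$ conjugates the integral. Consequently

$$\log Ee^{isU_t}=\frac{s^{1/p}}p\big[\bar\gamma K(t)+\gamma L(t)\big],\qquad s\ge0,\tag{5}$$

with the conjugate value at $-s$, where

$$K(t)=\int_{-\infty}^t(t-x)^{1/p}f^2(x)\,dx,\qquad L(t)=\int_t^\infty(x-t)^{1/p}f^2(x)\,dx .$$

Both integrals are finite by (C). Since $\operatorname{Re}\gamma<0$ and $K(t)+L(t)>0$, the characteristic function of $U_t$ is integrable, so $U_t$ has a density. Thus $P(T=t)=P(U_t=0)=0$ for every $t$. We have arrived at Grenander's Theorem 1, in the following form.

THEOREM B. *Let $p>1$ be fixed, and let $f$ satisfy (C). Then $P(M^*_{p,1}\le t)\to P(U_t\le0)$ for every real $t$, where the characteristic function of $U_t$ is given by (5). The limit distribution has no atoms, so $M^*_{p,1}$ does not converge in probability to any constant.*
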